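# Pruning BIC Parent Sets by Averaging Out a Parent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Scanagatta, Corani, de Campos and Zaffalon (2016) on pruning parent sets under the BIC score. The original proof goes through interaction information, and a later one through the symmetry of conditional mutual information. Ours needs neither. It inserts two explicit probability tables into the definition of maximum likelihood and then compares penalties. It yields the whole theorem, together with the stronger score inequality reached in the original proof.

## 1 Introduction

We study how to discard candidate parent sets, without scoring them, when a Bayesian network is learned from data. A node has exponentially many candidates, so the useful rules are those that remove a set together with all its supersets.

Pruning for penalized likelihood scores goes back to the branch-and-bound algorithms of Suzuki (1996) and Tian (2000). A rule of de Campos and Ji (2011) stops enlarging a parent set once its penalty alone is worse than the score of a subset.

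Scanagatta et al. (2016, Theorem 1) gave a rule that also exploits the marginal distribution of the added parent. This is the theorem we prove. Their argument expands the log-likelihood through the interaction information identity of Scanagatta et al. (2015), bounds the interaction terms, and sums these bounds over the added parents.

The simplest earlier proof we know is that of de Campos et al. (2018), whose entropy-based rule implies the theorem. They compare each superset with the set obtained by deleting a single parent, which makes one of the two original hypotheses unnecessary. They bound the resulting loss of likelihood by writing it as a conditional mutual information and exchanging the roles of child and parent.

In work on approximate inference, Choi et al. (2005) delete an arc by averaging the table of the child over the states of the parent. They bound the resulting Kullback–Leibler divergence by keeping a single term of that average (Definition 1 and the proof of Theorem 1 there).

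Our contribution is to observe that this average, used as a competitor in the maximization of the likelihood, replaces the information-theoretic part of the pruning argument. The comparison by single deletions is due to de Campos et al., and the averaged table and its lower bound are due to Choi et al. We claim a simpler proof, not a new pruning rule. The proof relies on no cited result.

## 2 Structural learning

Let $\mathcal X$ be a set of categorical variables, each with at least two states, observed on $N\ge 2$ complete instances. A *parent set* for $X\in\mathcal X$ is a subset $S$ of $\mathcal X\setminus\{X\}$. We write $|X|$ for the number of states of $X$ and $|S|$ for the number of joint states of $S$, with $|\emptyset|=1$. The values of $X$ and $S$ in instance $d$ are $x_d$ and $s_d$.

A *table* for $X$ given $S$ assigns to each joint state $s$ a probability distribution $q(\cdot\mid s)$ on the states of $X$. The maximized log-likelihood is

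$$
\mathrm{LL}(X\mid S)=\max_q\ \sum_{d=1}^N\log q(x_d\mid s_d), \tag{1}
$$

where $q$ ranges over all tables and $\log 0=-\infty$. We denote by $\hat\theta_{x|s}$ a maximizing table, that is, a maximum likelihood estimate. For a state $s$ absent from the data, it is an arbitrary distribution. When $S=\emptyset$ we write $\mathrm{LL}(X)$ and $\hat\theta_x$.

The BIC score of a directed acyclic graph (DAG) is the sum over its nodes of the local scores

$$
\mathrm{BIC}(X,S)=\mathrm{LL}(X\mid S)+\mathrm{Pen}(X,S),
$$

where $S$ is the parent set of $X$ and

$$
\mathrm{Pen}(X,S)=-c\,|S|,\qquad c=\frac{\log N}{2}\,(|X|-1).
$$

The pruning rule is stated in terms of

$$
\begin{aligned}
\mathrm{MI}(X,Y)&=\mathrm{LL}(X\mid Y)-\mathrm{LL}(X),\\
w(X,Y)&=\mathrm{MI}(X,Y)-\max\{\mathrm{LL}(X),\mathrm{LL}(Y)\}.
\end{aligned}
$$

A table for $X$ given $Y$ may ignore $Y$, so $\mathrm{MI}(X,Y)\ge0$ by (1).

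As in both earlier proofs, ties are resolved in favor of fewer parents: a parent set is *not optimal* if a proper subset scores at least as high. Such sets can be discarded. Indeed, deleting arcs neither creates cycles nor increases the treewidth, so a highest-scoring DAG with the fewest arcs uses none of them, with or without a treewidth bound.

### 2.1 Parent set identification

We begin by bounding the likelihood lost when one parent is deleted.

**Lemma 1.** *Let $S$ be a parent set for $X$, and let $Y\notin S\cup\{X\}$. Then*

$$
\mathrm{LL}(X\mid S)\ \ge\ \mathrm{LL}(X\mid S\cup\{Y\})+\max\{\mathrm{LL}(X),\mathrm{LL}(Y)\}.
$$

*Proof.* For all states $x,s,y$,

$$
\hat\theta_x\ \ge\ \hat\theta_x\,\hat\theta_{x|s,y}
\qquad\text{and}\qquad
\sum_{y'}\hat\theta_{y'}\,\hat\theta_{x|s,y'}\ \ge\ \hat\theta_y\,\hat\theta_{x|s,y}.
$$

Each left-hand side is free of $y$ and sums to one over $x$, so it is a table for $X$ given $S$. Take logarithms at $(x_d,s_d,y_d)$, sum over $d$, and apply (1). ∎

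It remains to compare this loss with the penalty saved.

**Theorem 1.** *Let $\Pi$ be a parent set for $X$, let $Y_0\notin\Pi\cup\{X\}$, and put $\Pi_0=\Pi\cup\{Y_0\}$. Suppose that*

$$
w(X,Y_0)+\mathrm{Pen}(X,\Pi_0)\le \mathrm{Pen}(X,\Pi). \tag{2}
$$

*Then the following hold for every parent set $\Pi'\supseteq\Pi_0$.*

*(a) $\mathrm{BIC}(X,\Pi')\le \mathrm{BIC}(X,\Pi'\setminus\{Y_0\})$. Hence neither $\Pi_0$ nor any superset of it is optimal.*

*(b) $\mathrm{BIC}(X,\Pi')\le \mathrm{BIC}(X,\Pi)$, provided that also*

$$
w(X,Y)+\mathrm{Pen}(X,\Pi\cup\{Y\})\le0\quad\text{for all }Y\notin\Pi_0\cup\{X\}. \tag{3}
$$

*Proof.* For $S$ and $Y$ as in Lemma 1, that lemma and $\mathrm{MI}(X,Y)\ge0$ give

$$
\mathrm{BIC}(X,S\cup\{Y\})-\mathrm{BIC}(X,S)\ \le\ w(X,Y)-c\,|S|\,(|Y|-1). \tag{4}
$$

(a) Take $Y=Y_0$. By (2), the right-hand side of (4) is nonpositive for $S=\Pi$. It stays nonpositive when $S$ grows to $\Pi'\setminus\{Y_0\}$.

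(b) For $S\supseteq\Pi_0$, condition (3) gives

$$
w(X,Y)\le c\,|\Pi|\,|Y|\le 2c\,|\Pi|\,(|Y|-1)\le c\,|S|\,(|Y|-1).
$$

So by (4) we can delete the variables of $\Pi'\setminus\Pi_0$ one at a time without lowering the score. By (a) we can then delete $Y_0$. ∎

The theorem of Scanagatta et al. (2016) assumes $\Pi\ne\emptyset$, (2) and (3), with (3) written for the variable that maximizes its left-hand side. It concludes that $\Pi_0$ and its supersets are not optimal. Part (a) alone therefore proves it. We include part (b) because their proof ends with that inequality, although their statement does not record it.

The known bound on the number of parents, which they derive from their theorem, follows directly from the lemma.

**Corollary 1.** *In a highest-scoring DAG, no node has more than $2+\log_2N-\log_2\log_2N$ parents.*

*Proof.* Changing the base of the logarithm only rescales the score, so take base 2. Let $X$ have $m\ge1$ parents, let $Y$ be one of them, and let $S$ be the set of the others. Deleting $Y$ cannot raise the score. Lemma 1, followed by (1) with the uniform table for $Y$, thus gives

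$$
c\,|S|\,(|Y|-1)\le-\mathrm{LL}(Y)\le N\log_2|Y|\le N(|Y|-1).
$$

Since $c\ge\frac12\log_2N$ and $|S|\ge2^{m-1}$, we obtain $2^{m-2}\log_2N\le N$. ∎

### 2.2 Discussion

**Comparison with the entropy proof.** The argument of de Campos et al. (2018) is already short, so we specify what has been removed. In the numbering of their arXiv version, it consists of Lemmas 2 and 4 and Theorems 1 and 2. After identifying maximized log-likelihoods with empirical entropies, it reaches the inequality of our Lemma 1 for $Y$ through the chain

$$
\begin{aligned}
\mathrm{LL}(X\mid S\cup\{Y\})-\mathrm{LL}(X\mid S)
&=N\,[H(X\mid S)-H(X\mid S,Y)]\\
&=N\,[H(Y\mid S)-H(Y\mid S,X)]\\
&\le N\,H(Y\mid S)\ \le\ N\,H(Y).
\end{aligned}
$$

A shorter chain handles $X$. The first step requires solving the maximization in (1), which is Gibbs' inequality. The second is the symmetry of conditional mutual information, which comes from the chain rule. The last two are the nonnegativity of conditional entropy and its monotonicity under conditioning.

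In our proof, the whole chain is replaced by the fact that a sum of nonnegative terms is at least one of its terms. We introduce no entropies and never condition $Y$ on anything. We do not even use that $\hat\theta$ is a ratio of counts.

Because it uses less, the proof also applies where that chain does not. Suppose that, for each variable, the distributions allowed in (1) are confined to a fixed closed convex set containing a strictly positive distribution, for instance by a lower bound on all probabilities. The maximized log-likelihoods are then in general not entropies. Both tables in Lemma 1 remain admissible, so the lemma and Theorem 1 hold with the same proofs.

**Conditional rules.** The sharper rules of de Campos et al. follow in the same way. Fix $T\subseteq\Pi$. In the proof of Lemma 1, for $S\supseteq\Pi$, replace $\hat\theta_x$ and $\hat\theta_y$ by $\hat\theta_{x|t}$ and $\hat\theta_{y|t}$, where $t$ is the restriction of $s$ to $T$. The left-hand sides are still tables for $X$ given $S$. Hence part (a) holds with $-\max\{\mathrm{LL}(X\mid T),\mathrm{LL}(Y_0\mid T)\}$ in place of $w(X,Y_0)$, which is their Theorem 2.

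**Ties.** No proof can dispense with the convention on ties, as the following example shows. Let $X$ have five states, and fix a simple graph with eight edges on them. Let $Z$ range over the sixteen oriented edges, and let $Y_0$ be binary. Let each joint state of $(Z,Y_0)$ occur eight times, so that $N=256$. In each instance, let $X$ be the tail of $Z$ if $Y_0=0$ and its head otherwise.

Given either value of $Y_0$, the state $x$ has frequency $\deg(x)/16\le1/4$. In base 2 we therefore have

$$
\mathrm{LL}(X)=\mathrm{LL}(X\mid Y_0)\le-512,\qquad w(X,Y_0)=256,\qquad c=16.
$$

For $\Pi=\{Z\}$, condition (2) holds with equality and (3) is vacuous. The score of $\Pi$ is $-256-256$, that of $\Pi_0$ is $0-512$, and the other two parent sets score less than $-512$. Thus $\Pi_0$ ties with $\Pi$ for the highest score.

## 3 Conclusion

The pruning theorem of Scanagatta et al. (2016) follows from the definition of maximum likelihood and the growth of the penalty. After a parent $Y$ is deleted, we can predict $X$ from its marginal, losing at most $-\mathrm{LL}(X)$, or average the old table over $Y$, losing at most $-\mathrm{LL}(Y)$. Neither bound depends on the other parents, whereas the penalty saved grows with them. One test therefore covers every superset.
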